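# Tight Exponential Bounds for Deterministic Kernel Conditioning of Streaming Replay Buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming continual learning, a class can return in many rounds, and its replay buffer must be reselected each time from the old buffer and the new data. FedKACE measures such a buffer by the condition number of its Gaussian kernel matrix. We ask how close any deterministic rule with $m$ slots can come to the best-conditioned $m$ samples seen so far. For a fixed Gaussian kernel on the unit sphere of $\mathbb R^d$ with $d\ge m$, the optimal worst-case ratio is $2^{\Theta(m)}$. We prove that: 1) every deterministic rule loses a factor $2^{\Omega(m)}$ on some stream of at most $4m/3$ samples, even with unlimited computation; 2) with $s$ spare slots, up to a small constant fraction of $m$, it still loses $\exp(\Omega(m/(s+1)))$; 3) an explicit rule without spare slots loses only $2^{O(m)}$, for every fixed normalized kernel and on streams of any length.

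## 1 Introduction

Replay methods for continual learning store a few samples of each class and train on them alongside new data. Tan and Liu [1] study a federated setting in which each data chunk is available for one round and classes recur arbitrarily. Their method, FedKACE, gives every class $m$ slots and refills them after each round, favoring samples whose normalized logits are far apart. Their Theorem 2 asserts a constant-factor spectral advantage over random sampling. Its proof compares the condition numbers of the $m\times m$ Gaussian kernel matrices.

However, a comparison with random sampling does not say how much room for improvement remains. The natural benchmark is the best-conditioned set of $m$ samples of the class seen so far. If the class appears in a single chunk, exhaustive search attains it. If the class recurs, samples must be discarded before the samples they would complement have arrived. It is then unclear whether any finite ratio is possible, since errors may accumulate over arbitrarily many rounds.

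We determine this ratio for deterministic rules, up to the constant in the exponent. The lower bound comes from an online form of Gaussian elimination, in which an adversary makes the minors of a coefficient matrix grow under every choice of pivot. The upper bound comes from an eviction rule whose errors have a bounded sum over time.

The paper makes three contributions:

1. For the Gaussian kernel of [1], with any bandwidth and $d\ge m$, every deterministic rule has ratio $2^{\Omega(m)}$. No deterministic redesign of the selection scores can therefore give a polynomial guarantee.

2. In the same setting, a ratio polynomial in $m$ requires $\Omega(m/\log m)$ spare slots.

3. For every fixed normalized kernel, we give a deterministic rule with ratio $2^{O(m)}$. It stores $m$ samples and $m$ numbers. The ratio does not depend on the length of the stream or on its conditioning.

## 2 Related Works

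### 2.1 Buffer Maintenance

Selection rules related to ours are of two types. Diversity rules spread the buffer out in gradient space [2] or logit space [1]. They respect a fixed budget but give no guarantee against the best-conditioned subset. Dictionary rules admit samples by approximate linear independence [3] or ridge leverage scores [4]. They have approximation guarantees, but the dictionary size depends on the data.

### 2.2 Streaming Subset Selection

Work on well-conditioned subsets is of three types.

- **Offline methods** can revisit every vector. Greedy pivoting may lose an exponential factor, whereas a subset of locally maximal volume loses only a polynomial one [5]. Local volume maximization also yields barycentric spanners [6].
- **Tournament pivoting** along a flat tree [7] is the closest earlier work. It repeatedly selects $m$ columns from the current $m$ and a new block. Its worst-case bound grows exponentially with the number of rounds.
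- **Coreset methods** use more storage [8, 9, 10]. For $n$ real vectors in $\mathbb R^m$, Woodruff and Yasuda [10] preserve all directional widths up to $O(\sqrt{m\log(n\kappa)})$ by storing $O(m\log(n\kappa))$ vectors, where $\kappa$ is an online condition number. Chan [11] obtains storage independent of $n$ in fixed dimension.

For condition numbers with exactly $m$ stored vectors, we know of no earlier exponential lower bound that covers all deterministic rules. We also know of no earlier $2^{O(m)}$ upper bound for streams of unbounded length.

## 3 Notation and Problem Formulation

We follow one class on one client. Let $K(x,y)=\langle\phi(x),\phi(y)\rangle$ be a fixed real kernel that is *normalized*, meaning $K(x,x)=1$. The kernel of [1], with the model frozen, is
$$K_\beta(x,y)=\exp(-\beta\|x-y\|^2),\qquad x,y\in\mathbb S^{d-1},$$
where $d$ is the number of classes seen.

For a set $S$ of samples, let $K_S$ be its kernel matrix, and put
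$$\operatorname{vol}(S)=\sqrt{\det K_S},\qquad \kappa(S)=\lambda_{\max}(K_S)/\lambda_{\min}(K_S)\in[1,\infty].$$

In round $t$ a finite chunk $\mathcal D^t$ arrives. A *rule with $m$ slots and $s$ spare slots* stores a set $\mathcal W^t\subseteq\mathcal W^{t-1}\cup\mathcal D^t$ of at most $m+s$ samples, where $\mathcal W^0=\emptyset$. It names a buffer $\mathcal M^t\subseteq\mathcal W^t$ of at most $m$ samples. We count $\kappa(\mathcal M^t)$ as infinite if the buffer is not full. The rule may remember anything and compute without limit, but it cannot return a discarded sample to storage.

Let $\kappa_t^*$ be the minimum of $\kappa(S)$ over all sets of $m$ samples seen up to round $t$. The rule has *ratio* $\Lambda$ if, on every stream,
$$\kappa(\mathcal M^t)\le\Lambda\,\kappa_t^*\qquad\text{whenever }\kappa_t^*<\infty .$$
Unmarked norms are Euclidean and logarithms are natural.

## 4 Methodology

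### 4.1 Minor-Balancing Adversary

The difficulty is captured by the following *elimination game*. A player starts with the index set $[n]$. For $t=1,\dots,n-1$, an adversary announces $z_t\in\mathbb R^n$, linearly independent of its earlier vectors. The player then discards indices so that at most $n+s-t$ remain. Finally, let $f$ be a unit vector orthogonal to all the $z_t$. The player wants to hold an index at which $f$ is large.

For $s=0$, this is Gaussian elimination in which each pivot is chosen before the next equation is known. The adversary follows the coefficients of a constant number of test vectors. It scales coordinate $j$ of its next equation by the geometric mean of the minors that contain row $j$. This scaling cancels the advantage of any particular pivot. It is similar in spirit to Forster's rescaling [12], though we do not use that result.

**Theorem 1 (Exponential Loss in Online Elimination).** *There are absolute constants $c_0>0$ and $k_0$ with the following property. For $s\ge0$, $k\ge k_0$ and $n=k(s+1)$, the adversary has a deterministic strategy that forces*
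$$|f_j|\le e^{-c_0k}\|f\|_\infty$$
*for every index $j$ held at the end.*

Appendix A.3 proves Theorem 1.

### 4.2 Gaussian Kernel Embedding

Two devices turn the game into a stream. First, each vector is encoded as the difference of two samples, so losing either sample loses the vector. Second, a final *key* vector repairs one weak direction, but only for a buffer that has kept every announced vector. The rule is thus forced to play the game.

**Theorem 2 (Lower Bound for Buffer Maintenance).** *There are absolute constants $c,C>0$ with the following property. Let $s\ge0$, $m\ge C(s+1)$, $d\ge m$ and $\beta>0$. For every deterministic rule with $m$ slots and $s$ spare slots, there is a stream of at most $4m/3$ distinct points of $\mathbb S^{d-1}$ whose last round satisfies, under $K_\beta$,*
$$\kappa(\mathcal M^t)\ge\exp\!\Big(\frac{cm}{s+1}\Big)\,\kappa_t^*,\qquad \kappa_t^*<\infty .$$
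*The first chunk has $m$ points and each later chunk has one.*

In particular, a ratio $m^{O(1)}$ requires $s=\Omega(m/\log m)$. Appendix A.5 proves Theorem 2.

### 4.3 Seniority-Weighted Eviction Rule (SWER)

SWER keeps its samples in positions $1,\dots,m$, with higher positions more senior. Write $b_j$ for the sample in position $j$. Samples are processed one at a time, and the arriving sample $b_0$ takes position $0$.

Each position has a *score* $u_j$. Up to a constant, the score will bound the factor by which any past sample could increase the volume by replacing $b_j$. Put $\theta=2^{-10}$ and $\bar u_j=64^{j/\theta}$. Scores satisfy $u_j\ge\bar u_j$ and $u_0=1$. Define
$$w_j=u_j^\theta/16^j\ \ge 4^j,\qquad T_j=8\cdot4^j,\qquad E_{-1}=0,\quad E_j=\max\{E_{j-1}+w_j,\ T_j\}.$$
Position $j$ is *heavy* if $E_j>2T_j$. Lemma 4 shows that the last position is never heavy.

**Choosing the evicted sample.** For $0\le j\le m$ and $\tau>0$, let
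$$\nu_j=\operatorname{vol}(\{b_0,\dots,b_m\}\setminus\{b_j\}),\qquad \tau_j=\nu_j/u_j,\qquad F(\tau)=\sum_{j:\,\tau_j\ge\tau}w_j .$$
Let $\tau^*>0$ maximize $\tau^{2\theta}F(\tau)$; the maximum is attained at one of the $\tau_j$. Evict $b_i$, where $i$ is the largest index with $\tau_i\ge\tau^*$. Since $\nu_i>0$, the buffer keeps positive volume.

**Updating the scores.** Let $\varepsilon_j=\tau_j/\tau_i$, and let $h$ be the first position at or above $i$ that is not heavy. Primes denote values after the step.

- For $j<i$, move $b_j$ to position $j+1$ and set $u'_{j+1}=\max\{\bar u_{j+1},\ 32u_j\max(1,\varepsilon_j)\}$.
- For $i<j<h$, set $u'_j=(1+2\varepsilon_j)u_j$.
- For all other $j>i$, set $u_j'=u_j$.

**Starting up.** While the features seen span a space of dimension $p<m$, run the rule with $p$ slots. A sample whose feature lies outside that span is placed in position $p+1$ with score $\bar u_{p+1}$.

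The third update ignores small errors, which keeps the scores bounded. The main task in the proof is to show that the ignored errors have a bounded sum.

**Theorem 3 (Ratio of SWER).** *Let $\Gamma=\frac32(8\cdot64^m)^{1024}=2^{O(m)}$. For every fixed normalized kernel, every stream and every round with $\kappa_t^*<\infty$, exchanging one sample of SWER's buffer for any sample seen so far multiplies the volume by at most $\Gamma$. Moreover,*
$$\kappa(\mathcal M^t)\le m^3\Gamma^2\,\kappa_t^* .$$

Appendix A.8 proves Theorem 3. Together, Theorems 2 and 3 show that the optimal deterministic ratio for $K_\beta$, with $s=0$ and $d\ge m$, is $2^{\Theta(m)}$.

## 5 Limitations

The results are asymptotic. The constants in the two exponents are far apart and say nothing numerical about the buffer sizes used in [1]. The hard streams are tightly clustered, so even their best subsets are badly conditioned. We compare with the best subset, not with random sampling, and we make no claim about accuracy.

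The proof of Theorem 2 covers randomized rules only when the stream may depend on the stored samples. Theorem 3 assumes exact arithmetic and a kernel that does not change between rounds. For growing $s$ we prove no matching upper bound.

## 6 Conclusion

When a class recurs, irrevocable eviction costs a deterministic buffer an exponential factor in kernel conditioning in the worst case. The loss can be forced within $4m/3$ samples. For a fixed kernel, SWER keeps it at $2^{O(m)}$ however long the stream runs. The base of the exponential and the exact dependence on spare slots remain to be determined.

## Appendix A: Theorem Proof

Lemma 1 is used for Theorem 1, Lemma 2 for Theorem 2, and Lemmas 3 and 4 for Theorem 3.

### A.1 Standard Facts

**Fact 1 (Ball [13]).** Every hyperplane section of $[-\frac12,\frac12]^r$ has volume at most $\sqrt2$. Hence, if $g$ is uniform on $[-1,1]^r$ and $\|\alpha\|=1$, then $\langle\alpha,g\rangle$ has density at most $1$. It follows that, for every real $b$,
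$$\mathbb E\,|b+\langle\alpha,g\rangle|^{-1/2}\le\int_0^\infty\min(1,2x^{-2})\,dx<3 .$$

**Fact 2 (Penalty limit).** Let $X$ be symmetric, and let $Y$ be positive semidefinite and singular. By compactness, $\lambda_{\min}(X+xY)$ tends to $\min\{a^\top Xa:\|a\|=1,\ Ya=0\}$ as $x\to\infty$.

**Fact 3 (Ptolemy).** Any four points of a Euclidean space satisfy
$$\|p-q\|\,\|p'-q'\|\le\|p-p'\|\,\|q-q'\|+\|p-q'\|\,\|q-p'\|.$$

### A.2 Proof of Lemma 1

Fix $r=2^{18}$. Call $A\in\mathbb R^{N\times r}$ *generic* if $\det A_I\ne0$ for every set $I$ of $r$ rows. Let $\psi_i(A)$ be the mean of $\log|\det A_I|$ over the sets $I\ni i$, and let $\Psi(A)=\sum_i\psi_i(A)$. Then $\Psi(A)$ is $N$ times the mean over all $I$.

**Lemma 1 (Growth of Minors).** *There is an absolute constant $N_0>r$ with the following property. For every generic $A$ with rows $a_1,\dots,a_N$, where $N\ge N_0$, there is $v\in\mathbb R^N$ with nonzero entries such that, for every $i$, the matrix $A^{(i)}$ with rows $a_j-(v_j/v_i)a_i$, $j\ne i$, is generic and satisfies*
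$$\Psi(A^{(i)})\ge\Psi(A)-\psi_i(A)+N-1 .$$

**Proof.** Write $\psi_l=\psi_l(A)$. Take $v_l=e^{\psi_l}g_l$, where the $g_l$ are independent and uniform on $[-1,1]$. Fix $i$. For an $r$-set $I\not\ni i$, let $\Delta_I$ be the minor of $[A\ \ v]$ on the rows $I\cup\{i\}$. Row operations give
$$|\det A^{(i)}_I|=|\Delta_I|/|v_i|\ge e^{-\psi_i}|\Delta_I|.\tag{1}$$
Expansion along the last column gives
$$\Delta_I=\pm v_i\det A_I+\sum_{l\in I}\alpha_{I,l}\,g_l,\qquad |\alpha_{I,l}|=e^{\psi_l}\,|\det A_{(I\setminus\{l\})\cup\{i\}}| .$$

By the AM–GM inequality, $\log\|\alpha_I\|\ge\frac12\log r+\frac1r\sum_{l\in I}\log|\alpha_{I,l}|$. Choose $I\not\ni i$ uniformly, and then $l\in I$ uniformly. The index $l$ is uniform on $[N]\setminus\{i\}$, and $(I\setminus\{l\})\cup\{i\}$ is a uniform $r$-set containing $i$. Since $\frac12\log r>6$,
$$\operatorname*{mean}_{I\not\ni i}\ \log\|\alpha_I\|\ge6+\frac{\Psi(A)-\psi_i}{N-1}+\psi_i .\tag{2}$$

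Put $Y_I=\log(|\Delta_I|/\|\alpha_I\|)$, and let $\bar Y_i$ be its mean over $I\not\ni i$. Conditionally on $g_i$, Fact 1 gives $\mathbb E\,e^{-Y_I/2}\le3$, and the variables $Y_I$ for disjoint sets $I$ are independent.

We now use Hoeffding's averaging argument [14]. Let $q=\lfloor(N-1)/r\rfloor$. The quantity $q\bar Y_i$ is the mean of $Y_{I_1}+\dots+Y_{I_q}$ over all $q$-tuples of disjoint $r$-sets avoiding $i$. Convexity gives $\mathbb E\,e^{-q\bar Y_i/2}\le3^q$, so
$$\Pr(\bar Y_i\le-5)\le(3e^{-5/2})^q\le e^{-q}.$$

Choose $N_0$ so that $Ne^{-q}<1$ for all $N\ge N_0$. Then some $v$ with nonzero entries has $\bar Y_i>-5$ for every $i$. In particular, no $\Delta_I$ vanishes. By (1) and (2), the mean of $\log|\det A_I^{(i)}|$ is at least $1+(\Psi(A)-\psi_i)/(N-1)$. Multiplying by $N-1$ proves the lemma. ∎

### A.3 Proof of Theorem 1

**One block.** First let $s=0$ and $n=k$, and suppose that the player discards exactly one index per move. Let $y_1,\dots,y_r\in\mathbb R^k$ be the columns of the matrix with rows $(1,j,\dots,j^{r-1})$, $j\in[k]$. Its maximal minors are nonzero integers, so it is generic and has $\Psi\ge0$. Also $\|y_p\|_1\le k^r$.

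Let $J$ be the set of held indices and $U$ the span of the announced vectors. The adversary maintains $\mathbb R^J\oplus U=\mathbb R^k$. It also maintains a generic matrix $A\in\mathbb R^{J\times r}$ whose columns are congruent to $y_1,\dots,y_r$ modulo $U$. At each move it announces the vector $v\in\mathbb R^J$ of Lemma 1. If the player discards $i$, it replaces $A$ by $A^{(i)}$. Both properties persist because $v_i\ne0$.

Continue until some entry of $A$ exceeds $e^{k/(4r)}/\sqrt r$ in absolute value, or until $|J|<N_0$. Suppose no entry ever exceeds this value. By Hadamard's inequality, $\psi_i\le k/4$ throughout. The final matrix then satisfies
$$\frac{N_0k}{4}\ge\Psi(A)\ge\sum_{N=N_0}^{k}\Big(N-1-\frac k4\Big)=\frac{k^2}4-O(k),$$
which is false for large $k$.

So at some point $|A_{jp}|>e^{k/(4r)}/\sqrt r$ for some $j$ and $p$. The adversary then announces $e_l$ for all $l\in J\setminus\{j\}$, which brings the total to $k-1$ vectors. Now $f_l=0$ for these $l$, and $\langle f,y_p\rangle=A_{jp}f_j$. Hence
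$$|f_j|\le\sqrt r\,k^re^{-k/(4r)}\|f\|_\infty\le e^{-c_0k}\|f\|_\infty$$
for $c_0=1/(8r)$ and large $k$. Every index held at the end lies in $J$, so the claim follows.

**General case.** Split the coordinates into $s+1$ blocks of size $k$, and run a copy of the above strategy in each. The index set of each copy will always contain the indices that the player holds in its block.

Let $t_b$ be the number of vectors announced in block $b$. The player holds at most $s+\sum_b(k-t_b)$ indices. So in some block $b$ it holds at most $k-t_b$. The adversary picks such a block and acts as follows.

1. If $t_b\ge1$, the copy is waiting for an answer and its index set has $k-t_b+1$ elements. Answer it with an index that the player no longer holds.
2. If $t_b<k-1$, announce the copy's next vector, and pick a block again.
3. If $t_b=k-1$, the copy has finished. Complete the vectors announced in each other block to a basis of that block.

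The third step is eventually reached, and it brings the total to $n-1$ vectors. Then $f$ is supported on block $b$, where the one-block bound applies. ∎

### A.4 Proof of Lemma 2

The next lemma is a special case of the flat limit studied in [15].

**Lemma 2 (Flat Limit).** *Let $S\subset\mathbb R^{d-1}$ have $m\ge2$ points. Let $S_\delta\subset\mathbb S^{d-1}$ be its image under $p\mapsto(\sqrt{1-\delta^2\|p\|^2},\ \delta p)$. Under $K_\beta$,*
$$\lim_{\delta\to0}\frac{m}{\beta\delta^2\kappa(S_\delta)}=2\min\Big\{\big\|\textstyle\sum_pa_pp\big\|^2:\ \|a\|=1,\ \sum_pa_p=0\Big\}.$$

**Proof.** We have $K_{S_\delta}=\mathbf 1\mathbf 1^\top-\beta\delta^2D+O(\delta^4)$, where $D_{pq}=\|p-q\|^2$. Thus $\lambda_{\max}\to m$. Apply Fact 2 to $-\beta D+\delta^{-2}\mathbf 1\mathbf 1^\top$, and note that $-a^\top Da=2\|\sum_pa_pp\|^2$ for $a\perp\mathbf 1$. ∎

The lemma also shows that maximizing the minimum distance gives no finite ratio, even offline. Among $(0,0),(2,0),(4,0),(1,1)$, the best-separated triple is the collinear one. Its limit is zero, while the limit for every other triple is positive.

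### A.5 Proof of Theorem 2

Put $k=\lfloor(m-2)/(3s+3)\rfloor$ and $n=k(s+1)$, so that $m\ge3n+2$. For large $C$ we have $k\ge k_0$ and $k\ge m/(4s+4)$. Fix the strategy of Theorem 1. It has finitely many possible plays, so each limit below is uniform over plays and over subsets of the stream.

**Step 1: vectors.** Work in $\mathbb Re_0\oplus\mathbb R^n$, with parameters $0<\eta<1<R$. A play determines $2n+1$ vectors:

- the *filler* $\eta e_0$;
- the unit vectors $e_1,\dots,e_n$;
- the *long* vectors $Rz_1,\dots,Rz_{n-1}$;
- the *key* $e_0+\eta^{-1}\sum_tz_t$.

For a subfamily $V$ with at least $n+1$ members, let $\sigma(V)=\min_{\|a\|=1}\|\sum_{v\in V}a_vv\|$. This is zero if $|V|>n+1$. If $|V|=n+1$, then $\sigma(V)^2=\min_{\|g\|=1}\sum_{v\in V}\langle g,v\rangle^2$.

Let $V_j$ consist of the key, all long vectors and $e_j$. As $R\to\infty$, Fact 2 restricts $g$ to the form $g_0e_0+g_1f$, where the sum equals $g_0^2+g_1^2f_j^2$. Therefore
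$$\lim_{R\to\infty}\sigma(V_j)=|f_j|.\tag{3}$$

Every other $V$ satisfies
$$\sigma(V)\le C_0\eta,\tag{4}$$
where $C_0$ depends only on the strategy. For $|V|=n+1$ there are three cases.

- If $V$ lacks the key, take $g=e_0$.
- If $V$ lacks $Rz_t$, choose $\zeta\in\mathbb R^n$ with $\langle\zeta,z_t\rangle=1$ and orthogonal to the other announced vectors. The vector $g=e_0-\eta\zeta$ has norm at least $1$. It is orthogonal to the key and to the long vectors in $V$. Hence $\sigma(V)^2\le\eta^2(1+\|\zeta\|^2)$.
- Otherwise $V$ consists of the key, all long vectors and the filler. Take $g=f$.

**Step 2: samples.** Create $m-n-1\ge2n+1$ *sites*, and assign each vector its own site in advance. Site $l$ has an *anchor* $(Le_l',0)\in\mathbb R^{m-n-1}\times\mathbb R^{n+1}$, where the $e_l'$ form the standard basis and $L$ is large. A vector $v$ assigned to site $l$ has a *partner* $(Le_l',v)$. All these points lie in an affine hyperplane of dimension $m-1\le d-1$. We map them to the sphere as in Lemma 2.

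For a set $S$ of $m$ points, let $V(S)$ consist of the vectors whose anchor and partner both lie in $S$. Then $|V(S)|\ge n+1$, with equality exactly when $S$ meets every site.

Let $L\to\infty$ in the minimum of Lemma 2. By Fact 2, the coefficients at each site must sum to zero. They therefore vanish on unpaired points and are opposite on pairs. This gives
$$\lim_{L\to\infty}\lim_{\delta\to0}\frac{m}{\beta\delta^2\kappa(S_\delta)}=\sigma(V(S))^2.\tag{5}$$

**Step 3: the stream.** The first chunk contains all anchors and the partners of the filler and of $e_1,\dots,e_n$. These are $m$ points. The partners of $Rz_1,\dots,Rz_{n-1}$ follow, one per round.

After each round, the simulated player discards every index $j$ for which the rule no longer stores both points of $e_j$. If too many indices remain, it discards further ones in a fixed order. We call this a *truncation*.

After the last long vector, the stream stops if the rule no longer stores both points of the filler. Otherwise the partner of the key arrives, and then the stream stops. Its length is at most $m+n\le4m/3$.

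**Step 4: the final buffer.** Let $S$ be the final buffer, which we may assume is full. If the key was not sent, then $V(S)$ consists of at least $n+1$ vectors of $\mathbb R^n$, so $\sigma(V(S))=0$. The first chunk has $\sigma=\eta>0$. By (5), the ratio can be made arbitrarily large.

Suppose the key was sent. Take all anchors and the partners of $V_{j^*}$, where $|f_{j^*}|=\|f\|_\infty$. By (3), this competing set has $\sigma\to\|f\|_\infty\ge n^{-1/2}$. Fix $\eta$ so that $C_0\eta\le e^{-c_0k}n^{-1/2}$. If $V(S)$ is not one of the $V_j$, then (4) gives $\sigma(V(S))\le e^{-c_0k}\|f\|_\infty$.

It remains to treat $V(S)=V_j$. In this case $S$ contains a point of the first chunk at every site. So after the round of $z_t$, the rule stored a point at every site. It also stored a second point at the sites of the filler and of $Rz_1,\dots,Rz_t$. The number of vectors $e_l$, $l\ge1$, with both points stored was therefore at most
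$$(m+s)-(m-n-1)-1-t=n+s-t .$$
Hence no truncation occurred, and the simulated player holds $j$ at the end. By Theorem 1, $|f_j|\le e^{-c_0k}\|f\|_\infty$.

Finally choose $R$ large, then $L$ large, and then $\delta$ small. By (3) and (5), in every case $\kappa_t^*<\infty$ and
$$\kappa(\mathcal M^t)/\kappa_t^*\ge\tfrac12e^{2c_0k}\ge e^{c_0m/(4s+4)},$$
provided that $C$ is large enough. ∎

### A.6 Proof of Lemma 3

Consider one step of SWER with buffer $B=\{b_1,\dots,b_m\}$. For a sample $x$ that arrived earlier, put
$$\rho_0(x)=0,\qquad\rho_j(x)=\operatorname{vol}(B-b_j+x)/\operatorname{vol}(B)\quad(1\le j\le m).$$
A family with a repeated sample has volume zero. For the arriving sample, put $\rho(b_0)=(1,0,\dots,0)$. The next inequality is of Plücker type; see [16] for related exchange inequalities.

**Lemma 3 (Exchange Inequality).** *Let $B'=B+b_0-b_i$ with $\nu_i>0$. For every sample $x$ seen so far and every $j\ne i$,*
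$$\operatorname{vol}(B'-b_j+x)/\operatorname{vol}(B')\le\rho_j(x)+\rho_i(x)\,\nu_j/\nu_i .$$

**Proof.** If $x=b_0$, $i=0$ or $j=0$, the two sides are equal by definition. Otherwise let $G=B-b_i-b_j$. Project the features of $x,b_0,b_i,b_j$ onto the orthogonal complement of the features of $G$. For any two of these four samples, the volume they form with $G$ is $\operatorname{vol}(G)$ times the area spanned by their projections.

The area spanned by unit vectors $p,q$ is $\|pp^\top-qq^\top\|_F/\sqrt2$. So areas obey Fact 3 for unit vectors, and by homogeneity for all vectors. Thus
$$\operatorname{vol}(G+x+b_0)\operatorname{vol}(B)\le\operatorname{vol}(G+x+b_i)\,\nu_i+\operatorname{vol}(G+x+b_j)\,\nu_j .$$
Divide by $\nu_i\operatorname{vol}(B)$. ∎

### A.7 Proof of Lemma 4

**Lemma 4 (Bounded Scores).** *SWER maintains $E_m=T_m$, so $h$ always exists. In each step:*

*(a) $\varepsilon_j\le E_i/(32T_j)$ for $j>i$;*

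*(b) $E_j'\le E_j$ for $j\ge i$;*

*(c) $E_j'\le E_j-E_i/4$ for $i\le j<h$.*

*The same holds during start-up, with the current number of slots in place of $m$.*

**Proof.** Initially $E_0=T_0$. Appending position $p+1$ gives $E_{p+1}=\max\{T_p+4^{p+1},T_{p+1}\}=T_{p+1}$. So it suffices to prove (a)–(c) for a step that starts with $E_m=T_m$, since (b) then preserves this identity.

By the choices of $i$ and $\tau^*$,
$$F(\tau^*)\le\sum_{j\le i}w_j\le E_i,\qquad F(x\tau^*)\le x^{-2\theta}F(\tau^*)\quad(x>0).$$
Moreover $\varepsilon_j\le\tau_j/\tau^*$ for all $j$, and $\tau_j<\tau^*$ for $j>i$. Therefore
$$\sum_{j>i}w_j\varepsilon_j\le\int_0^1\big(F(x\tau^*)-F(\tau^*)\big)\,dx\le\frac{2\theta}{1-2\theta}E_i\le\frac{E_i}{256},\tag{6}$$
$$\sum_{j<i}w_j\max(1,\varepsilon_j)^\theta\le E_i+\int_1^\infty\theta x^{\theta-1}F(x\tau^*)\,dx\le2E_i.\tag{7}$$
Part (a) follows from (6) and $w_j\ge T_j/8$.

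By (7) and $32^\theta\le2$,
$$\sum_{j\le i}w_j'\le\sum_{j\le i}4^j+\frac{2}{16}\cdot2E_i\le\frac{T_i}6+\frac{E_i}4 .$$
Unrolling the recursion for $E'$ gives
$$E_i'\le\max\Big\{T_i,\ \frac{T_i}4+\sum_{j\le i}w_j'\Big\}\le\max\Big\{T_i,\ \frac{E_i}2\Big\}.\tag{8}$$
If $h=i$, no score above position $i$ changes, and (b) follows.

Now let $h>i$. We show by induction that
$$E_j'\le E_j-\frac{E_i}2+\sum_{i<l\le j}(w_l'-w_l)\qquad(i\le j<h).$$
The case $j=i$ is (8), since $i$ is heavy. For larger $j$, heaviness gives $E_j=E_{j-1}+w_j$ and $T_j<E_j/2\le E_j-E_i/2$. So both terms in the maximum defining $E_j'$ obey the bound.

For $i<l<h$ we have $0\le w_l'-w_l\le2\theta\varepsilon_lw_l$. By (6), these increments total at most $E_i/4$, which proves (c). The scores from position $h$ on are unchanged, so (b) follows. ∎

### A.8 Proof of Theorem 3

**The potential.** Fix a sample $x$ and put $y_j=\rho_j(x)/u_j$. Define
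$$H_j=\min\{E_j,2T_{j+1}\},\qquad Q_j=\sum_{l<j}Z_lH_l,\qquad Z_j=\max\Big\{Z_{j-1},\ y_j+\frac{Q_j}{8T_j}\Big\},$$
where $Z_{-1}=0$ and the sums start at $l=0$. The term $Q_j$ pays for the errors that position $j$ will ignore.

We have $T_l\le H_l\le8T_l$, so $\sum_{l<j}H_l\le8T_j/3$. Induction on $j$ then gives
$$\frac{Q_j}{8T_j}\le\frac{Z_{j-1}}3,\qquad\max_{l\le j}y_l\le Z_j\le\frac32\max_{l\le j}y_l .\tag{9}$$
We claim that no step increases $Z_m$. By Lemma 3, the new value of $\rho$ at the sample $b_j$ is at most $u_j(y_j+\varepsilon_jy_i)$.

**Positions up to $i$.** Here $y_0'=0$, and $y_{j+1}'\le(y_j+y_i)/32\le Z_i/16$ for $j<i$. So $Z_i'\le\frac3{32}Z_i$ by (9). Lemma 4(b) gives $H_i'\le H_i$, and hence $\sum_{l\le i}H_l'\le\frac83T_i+H_i\le\frac{11}3H_i$. Thus
$$Q_{i+1}'\le\tfrac{11}{32}Z_iH_i\le Q_{i+1}-\tfrac12Z_iH_i .$$

**Positions above $i$.** Let $j>i$, and assume inductively that $Z_l'\le Z_l$ for $i\le l<j$. Then
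$$Q_j'\le Q_j-\tfrac12Z_iH_i-\sum_{i<l<j}Z_l(H_l-H_l').\tag{10}$$
Every subtracted term is nonnegative by Lemma 4(b).

*Case $j<h$.* Here $y_j'\le(y_j+\varepsilon_jy_i)/(1+2\varepsilon_j)\le\max\{y_j,y_i/2\}$. By (9) and (10),
$$y_j'+\frac{Q_j'}{8T_j}\le\max\Big\{Z_j,\ \frac{Z_j}2+\frac{Z_j}3\Big\}=Z_j .$$

*Case $j\ge h$.* We first show that $Q_j'\le Q_j-y_iE_i/4$.

- If $h\le i+1$, then $E_i\le E_h\le2T_h\le2T_{i+1}$, so $H_i=E_i$. The first subtracted term in (10) suffices.
- If $h>i+1$, take $l=h-1$. Then $E_l\le E_h\le2T_{l+1}$, so $H_l=E_l$. Lemma 4(c) gives $H_l-H_l'\ge E_i/4$, and $Z_l\ge y_i$.

By Lemma 4(a), $y_j'\le y_j+y_iE_i/(32T_j)$. The decrease of $Q_j/(8T_j)$ covers this increase, so again $y_j'+Q_j'/(8T_j)\le Z_j$.

In both cases $Z_j'\le Z_j$, which proves the claim.

**The volume bound.** When $x$ arrives, all $y_j\le1$, so its potential is at most $3/2$. During start-up, the numbers $\rho_j(x)$ are the absolute coordinates of $\phi(x)$ in the current basis. Appending position $p+1$ leaves them unchanged for earlier samples and adds $y_{p+1}=0$. By (9), $Z_{p+1}=Z_p$.

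The potential is therefore at most $3/2$ at all times. Since $w_j\le E_m=T_m$,
$$\rho_j(x)\le\tfrac32u_j\le\tfrac32(16^mT_m)^{1/\theta}=\Gamma .$$

**The condition number.** If $\kappa_t^*<\infty$, start-up has ended and the buffer $B$ has $m$ independent features. Let $\Pi_j$ be the span of the features of $B-b_j$, and let $d_j=\operatorname{dist}(\phi(b_j),\Pi_j)$. Since $d_j^{-2}=(K_B^{-1})_{jj}$, some $j$ satisfies
$$d_j^2\le m/\operatorname{tr}(K_B^{-1})\le m\,\lambda_{\min}(K_B).$$
Every sample seen has $\operatorname{dist}(\phi(x),\Pi_j)=\rho_j(x)\,d_j\le\Gamma d_j$.

Let $S$ be any set of $m$ samples seen. As $\dim\Pi_j=m-1$, there is a unit vector $a$ for which $\sum_{x\in S}a_x\phi(x)$ is orthogonal to $\Pi_j$. The Cauchy–Schwarz inequality gives
$$\lambda_{\min}(K_S)\le\sum_{x\in S}\operatorname{dist}(\phi(x),\Pi_j)^2\le m^2\Gamma^2\lambda_{\min}(K_B).$$
Normalization gives $\lambda_{\max}(K_B)\le m$ and $\lambda_{\max}(K_S)\ge1$. Hence $\kappa(B)\le m^3\Gamma^2\kappa(S)$. ∎
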